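# How large is a large neighborhood? The cost of centering in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Terlaky and Zhao observed that the large neighborhood of the logarithmic barrier contains points far outside the infinity-norm neighborhood, and they replaced it by a self-regular one. We ask whether the additional points are intrinsically harder starting points. The cost of a task is the worst-case number of Newton systems needed by a deterministic method that accesses the constraint matrix only through such systems. Arithmetic is exact, and other work is not counted. For every vector of complementarity products we determine, up to absolute constants, the cost of returning to the central path and the cost of halving the duality gap. At logarithmic barrier proximity $\eta\ge1$, the worst-case cost of centering has order $\min\{n,\eta^{2/3}\}$, whereas the classical bound is $O(\eta)$. Halving the gap costs $\Theta(n^{2/3})$ from the large logarithmic neighborhood and $\Theta(\sqrt n)$ from a self-regular neighborhood of fixed width. For a fixed exponentially convex kernel $\psi$ of at least quadratic growth, the large neighborhood has halving cost $O(\sqrt n)$ if and only if $\int_0^{1/2}dt/(t^2|\psi'(t)|)$ converges.

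**Key words.** Linear Optimization, Interior-Point Methods (IPMs), Large Neighborhoods, Self-Regular Proximity Function, Centering, Oracle Complexity

## 1 Introduction

We fix some notation first. The vector of ones is $e$, the unit vectors are $e_i$, and $\mathcal I=\{1,\dots,n\}$ with $n\ge2$. Products, quotients, roots, absolute values, maxima and inequalities of vectors are componentwise. We write $\|u\|$ for the Euclidean norm, $u_{\min}$ for the smallest entry, and $u_K$ for the restriction to an index set $K$. Logarithms without a base are natural. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say otherwise.

Our subject is the linear optimization (LO) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},$$

with dual slack $s=c-A^Ty\ge0$. A strictly feasible pair $(x^0,s^0)$ is given. Its position relative to the central path is described by

$$v=\sqrt{\frac{x^0s^0}{\mu}},\qquad \mu=\frac{(x^0)^Ts^0}{n},\qquad\text{so that }\|v\|^2=n. \tag{1}$$

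A kernel function $\psi$ defines the proximity $\Psi(v)=\sum_i\psi(v_i)$. The neighborhood $\Psi(v)\le\eta$ is called large when $\eta$ has order $n$.

Peng, Terlaky and Zhao [15] compared such neighborhoods with the infinity-norm neighborhood used in practice, in which $v_{\min}$ is bounded below by a constant. They judged the neighborhood of the logarithmic kernel to be too large, and offered this as a partial explanation for the weak bounds known for large-neighborhood IPMs. Using a self-regular kernel [14] of barrier degree $\log n$, they built a neighborhood that matches the practical one. Their predictor-corrector method has the iteration bound $O(\sqrt n\log n\log\frac{(x^0)^Ts^0}{\varepsilon})$. Ai and Zhang [1] removed the factor $\log n$ with a different neighborhood and direction.

An inclusion between sets does not tell us whether the additional points matter. This suggests our question: *how much does it cost the best possible method to start from a given $v$, and which neighborhoods really contain expensive points?*

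Several upper bounds are known. At logarithmic proximity $\eta\ge1$, the damped Newton method centers the point in $O(\eta)$ steps [12], and potential reduction solves the problem in $O(\eta+\sqrt n\log\frac{(x^0)^Ts^0}{\varepsilon})$ steps [9]. Target following gives centering bounds of order $\sqrt n\log(v_{\max}/v_{\min})$ [6, 10]. The path-following scheme of [5] replaces $\eta$ by $\sqrt\eta$ times a logarithmic factor that depends on the instance. In the large logarithmic neighborhood $v_{\min}$ can be exponentially small in $n$. As far as we know, no bound below $O(n)$ was available on this whole set.

The published lower bounds have a different purpose. They concern particular long-step algorithms [17], short-step methods [13], or trajectories that stay near the central path [2, 4, 8]. They do not give the cost of a starting point when directions and steps are unrestricted.

We answer the question for deterministic methods that access $A$ only through Newton systems. Let $k_j$ be the number of indices with $v_i\le2^{-j}$, and put

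$$\Gamma(v)=\|v-e\|+\min_{J\ge1}\Big\{k_J+\sum_{j=1}^{J-1}\sqrt{k_j}\Big\}. \tag{2}$$

For every $v$, the worst-case number of systems needed for centering has order $\Gamma(v)$, up to an additive constant. The number needed to halve the gap has order $\sqrt n+\Gamma(v)$. Maximizing over a neighborhood replaces the classical term $\eta$ by $\eta^{2/3}$ and shows that the exponent $2/3$ is optimal in this model. It also gives an integral test for the kernels whose large neighborhoods are too large.

Our algorithm uses target following [6, 10, 16] with Darvay's direction [3]. To this it adds a step that lifts the $k$ smallest products, however small they are, with $k$ systems and some computation in dimension $k$. That step is related in spirit to Karmarkar's low-rank updates [7]. The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [11].

Section 2 defines the costs and evaluates $\Gamma$ on the neighborhoods of interest. Section 3 presents the algorithm, Section 4 proves its optimality, and Section 5 contains concluding remarks.

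## 2 Neighborhoods and their cost

We first state the model of computation. We then compare $\Gamma$ with the usual proximity functions.

### 2.1 Newton calls and neighborhoods

The substitution $x\to vx/x^0$, $s\to vs/s^0$ divides all products $x_is_i$ by $\mu$. After this substitution the starting pair is $(v,v)$, and the feasible pairs are

$$x\in v+L,\qquad s\in v+L^\perp,\qquad x,s\ge0, \tag{3}$$

where $L$ is the null space of the scaled constraint matrix. Every subspace $L$ arises from some LO problem. We work with (3) from now on.

**Definition 2.1** *A **call** consists of a symmetric positive definite matrix $H$ and a vector $r$. Its answer is the unique solution of*

$$H\Delta x+\Delta s=r,\qquad \Delta x\in L,\quad \Delta s\in L^\perp. \tag{4}$$

*A **method** is given $v$ and $\dim L$. It chooses each call, and finally its output, as an arbitrary deterministic function of these data and of the earlier answers.*

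*The **centering cost** $\mathcal C(v)$ is the least $M$ such that some method, for every $L$, makes at most $M$ calls and returns a pair satisfying (3) and $\|\sqrt{xs}-e\|\le\frac14$. The **halving cost** $\mathcal H(v)$ is defined likewise, with the last condition replaced by $x^Ts\le n/2$.*

Equivalently, $\Delta x$ minimizes $\frac12h^THh-r^Th$ over $h\in L$. The usual primal-dual system at $(x,s)$ has $H=\mathrm{diag}(s/x)$. The model therefore allows affine scaling and self-regular directions, higher-order corrections, and arbitrary line or subspace searches. Each right-hand side counts as one call. Our algorithm uses only diagonal $H$, while the lower bound allows every $H$.

**Definition 2.2** *A **kernel** is a function $\psi\in C^1(0,\infty)$ such that $\psi(1)=0$, $\psi(t)\ge\frac12(t-1)^2$, and $a\mapsto\psi(\exp a)$ is convex. Its neighborhoods are*

$$\mathcal N(\psi,\eta)=\{v>0:\ \|v\|^2=n,\ \Psi(v)\le\eta\}.$$

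The convexity requirement is the second condition in the definition of self-regularity. Every self-regular function is a kernel after multiplication by a positive constant. The main examples are

$$\psi_0(t)=\frac{t^2-1}{2}-\log t,\qquad \psi_q(t)=\frac{t^2-1}{2}+\frac{t^{-q}-1}{q}\quad(q>0).$$

The neighborhood of [15] has $q=\log n$ and $\eta=(n^\tau-n)/\log n$, so it equals

$$\mathcal N_\tau=\Big\{v>0:\ \|v\|^2=n,\ \sum_{i}v_i^{-\log n}\le n^\tau\Big\}.$$

For a neighborhood $\mathcal N$, we denote by $\Gamma(\mathcal N)$, $\mathcal C(\mathcal N)$ and $\mathcal H(\mathcal N)$ the suprema over $v\in\mathcal N$.

### 2.2 Properties of the function $\Gamma$

Since $\|v\|^2=n$, we have

$$\|v-e\|\le\sqrt{2n},\qquad \Gamma(v)\le\sqrt{2n}+n, \tag{5}$$

where the second bound follows by taking $J=1$ in (2). A single small entry contributes at most $1$ to the minimum in (2). In particular, the point $x=e$, $s=(1,\dots,1,\frac1{2n})^T$, which separates the neighborhoods in [15], has $\Gamma(v)=O(1)$. A large value of the minimum requires many small entries.

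For a kernel $\psi$, define

$$\phi_j=\psi(2^{-j}),\qquad \delta_j=\phi_j-\phi_{j-1},\qquad S_J=\sum_{j=1}^J\frac1{\delta_j}.$$

Definition 2.2 gives $\phi_0=0$ and $\frac18\le\delta_1\le\delta_2\le\cdots$. For $\eta>0$ set

$$Z_\psi(\eta)=\max_{J\ge1}\ \min\Big\{\frac{\eta}{\phi_J},\ \sqrt{\eta S_J}\Big\}.$$

**Lemma 2.3** *For every kernel and every $\eta>0$,*

$$\Gamma(\mathcal N(\psi,\eta))\le\sqrt{2\eta}+2Z_\psi(\eta),\qquad Z_\psi(\eta)\le4\eta^{2/3}.$$

**Proof:** Let $\Psi(v)\le\eta$ and $Z=Z_\psi(\eta)$. Then $\|v-e\|\le\sqrt{2\eta}$. As $\psi$ decreases on $(0,1]$, we also have

$$\sum_{j\ge1}k_j\delta_j\le\eta,\qquad k_J\phi_J\le\eta\quad(J\ge1). \tag{6}$$

Take the first $J$ with $\eta/\phi_J\le Z$, so that $k_J\le Z$. If $J>1$, then $\eta/\phi_{J-1}>Z$, and the definition of $Z$ forces $\sqrt{\eta S_{J-1}}\le Z$. By (6) and the Cauchy–Schwarz inequality,

$$\sum_{j<J}\sqrt{k_j}\le\sqrt{\eta S_{J-1}}\le Z.$$

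This proves the first bound. For the second, $\phi_J\ge J/8$ and $S_J\le8J$, and $\min\{8\eta/J,\sqrt{8\eta J}\}\le(8\eta)^{2/3}$. □

For the converse we need vectors with prescribed counts. Let $n/2\ge k_1\ge\dots\ge k_J\ge0$ be integers, and put $k_{J+1}=0$. For each $j\le J$, give $k_j-k_{j+1}$ entries the value $2^{-j}$ and equally many the value $\sqrt{2-4^{-j}}$. Give all other entries the value $1$. The resulting vector has $\|v\|^2=n$, has the prescribed counts, and satisfies

$$\Psi(v)\le\sum_{j\le J}k_j\delta_j+k_1\psi(\sqrt2),\qquad \Gamma(v)\ge\min\Big\{k_J,\ \sum_{j\le J}\sqrt{k_j}\Big\}. \tag{7}$$

**Lemma 2.4** *Let $0<\eta\le n$ and $\gamma=1/(32+32\psi(\sqrt2))$. Then*

$$\Gamma(\mathcal N(\psi,\eta))\ge\tfrac{\gamma}{2}Z_\psi(\eta)-1.$$

**Proof:** Let $J$ attain the maximum defining $Z_\psi(\eta)$. If $\gamma\eta/\phi_J<1$, the right-hand side is negative. Otherwise choose

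$$k_j=\Big\lfloor\gamma\eta\Big(\frac1{\phi_J}+\frac1{S_J\delta_j^2}\Big)\Big\rfloor,\qquad j=1,\dots,J.$$

These numbers are nonincreasing because the $\delta_j$ are nondecreasing. We have $\sum_jk_j\delta_j\le2\gamma\eta$, and hence $k_1\le16\gamma\eta\le n/2$. By (7), the corresponding vector satisfies $\Psi(v)\le\eta$.

Rounding loses at most a factor $2$. Thus $k_J\ge\gamma\eta/(2\phi_J)$ and $\sum_j\sqrt{k_j}\ge\sqrt{\gamma\eta S_J/2}$, and (7) completes the proof. □

**Proposition 2.5**

*(i) For $\eta\ge1$, $\ \lfloor\frac12\min\{n,\eta^{2/3}\}\rfloor\le\Gamma(\mathcal N(\psi_0,\eta))\le10\min\{n,\eta^{2/3}\}$.*

*(ii) For $\tau\ge2$, $\ \sqrt n+\Gamma(\mathcal N_\tau)=\Theta(\min\{n,\tau\sqrt n\})$.*

*(iii) For $0<q\le1$, $\ \sqrt n+\Gamma(\mathcal N(\psi_q,n))=\Theta(\min\{n^{2/3},\sqrt{n/q}\})$.*

*(iv) For a fixed kernel $\psi$, the ratio $\Gamma(\mathcal N(\psi,n))/\sqrt n$ is bounded in $n$ if and only if*

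$$\int_0^{1/2}\frac{dt}{t^2|\psi'(t)|}<\infty. \tag{8}$$

**Proof:** (i) The upper bound follows from Lemma 2.3 and (5). Let $k$ be the asserted lower bound, and assume $k\ge1$. Use the construction (7) with $J=\lceil\sqrt k\rceil$ and $k_1=\dots=k_J=k$. Then $\Gamma(v)\ge k$, and

$$\Psi(v)=-\sum_i\log v_i\le kJ\le2k^{3/2}\le\eta.$$

(ii) Every $v\in\mathcal N_\tau$ has $v_{\min}\ge\exp(-\tau)$, so $k_j=0$ for $j>\tau/\log2$. Together with (5), this gives the upper bound. Conversely, $v_{\min}\ge\exp(1-\tau)$ implies $v\in\mathcal N_\tau$. Apply (7) with $J=\lfloor(\tau-1)/\log2\rfloor$ and $k_1=\dots=k_J=\lfloor n/2\rfloor$.

(iii) Here $\delta_j=2^{qj}(1-2^{-q})/q-\frac32\,4^{-j}$, so $2^{qj}/8\le\delta_j\le2^{qj}$. Hence $S_J\le12/q$ for all $J$, and Lemma 2.3 gives the upper bound. For $J=\lfloor\min\{n^{1/3},1/q\}\rfloor$ we have $\phi_J\le2J$ and $S_J\ge J/2$. Therefore $Z_{\psi_q}(n)\ge\frac12\sqrt{nJ}$. Lemma 2.4 applies with $\gamma\ge1/48$.

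(iv) By Lemmas 2.3 and 2.4, the ratio is bounded exactly when

$$Z_\psi(n)/\sqrt n=\max_J\min\{\sqrt n/\phi_J,\sqrt{S_J}\}$$

is bounded. This happens exactly when $\sum_j1/\delta_j<\infty$. The convex function $\phi(a)=\psi(2^{-a})$ satisfies $\phi'(j-1)\le\delta_j\le\phi'(j)$. The series therefore converges if and only if $\int_1^\infty da/\phi'(a)$ does. The substitution $t=2^{-a}$ gives (8). □

## 3 A corrector method

We now center a point with $O(\Gamma(v)+1)$ calls. After stating the algorithm, we analyze its Newton steps and then its block step.

### 3.1 The algorithm

Let $(x,s)>0$ and $w=\sqrt{xs}$. The *Newton step toward a target* $u>0$ adds to $(x,s)$ the direction $(\Delta x,\Delta s)\in L\times L^\perp$ that solves

$$s\Delta x+x\Delta s=2w(u-w). \tag{9}$$

This takes one call. We say that $(x,s)>0$ is *close to $u$* if $\sqrt{xs}\le u$ and $\|\sqrt{xs}-u\|\le u_{\min}/4$.

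The procedure $\mathrm{Track}(u,u')$ divides the segment from $u$ to $u'$ into

$$\big\lceil6\|u'-u\|/\min\{u_{\min},u'_{\min}\}\big\rceil$$

equal parts and takes one Newton step toward the end of each part in turn. Our targets are

$$u^j=\max\{v,2^{-j}e\},\qquad j\ge1.$$

Let $J$ attain the minimum in (2), and put $K=\{i:v_i\le2^{-J}\}$ and $k=k_J$. Denote by $P$ the orthogonal projection onto $L$, and by $R$ its principal submatrix indexed by $K$. The call $(I,e_i)$ returns $Pe_i$. For a vector $r$ supported on $K$, define

$$x(r)=v+Pr,\qquad s(r)=v+(I-P)r. \tag{10}$$

The *reduced problem* retains only the entries in $K$:

$$x_K=v_K+Rr_K,\qquad s_K=v_K+(I-R)r_K. \tag{11}$$

A Newton step for (11) solves (9) on $K$ with $\Delta x=R\Delta r$ and $\Delta s=(I-R)\Delta r$. It requires no call once $R$ is known.

**Algorithm 3.1**

> **Input:** the pair $x=s=v$, and $J,K,k$ as above;
> $J'=J+\lceil\log_2(16k)\rceil$ if $k\ge1$, and $J'=J$ if $k=0$.
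>
> **begin**
>
> **Block step** (only if $v_{\min}<2^{-J'}$)
> 1. Compute $Pe_i$ for all $i\in K$, and set $r=0$.
> 2. For $j=\lceil\log_2(1/v_{\min})\rceil-1$ down to $J'$, run $\mathrm{Track}(u^{j+1}_K,u^j_K)$ on (11).
> 3. Set $(x,s)=(x(r),s(r))$ and take one Newton step toward $u^{J'}$.
>
> **Corrector steps**
>
> 4. For $j=J'-1$ down to $1$, run $\mathrm{Track}(u^{j+1},u^j)$.
> 5. Run $\mathrm{Track}(u^1,e)$.
>
> **end**

### 3.2 The Newton step

The following estimate is standard for the direction (9), cf. [3]. We include its proof because we also need it for (11).

**Lemma 3.2** *The following statements hold for both (3) and (11).*

*(i) If $(x,s)>0$ and $\|\sqrt{xs}-u\|\le u_{\min}/2$, then the Newton step toward $u$ gives a pair close to $u$.*

*(ii) Started from a pair close to $u$, $\mathrm{Track}(u,u')$ ends at a pair close to $u'$.*

**Proof:** In both problems, directions satisfy $\Delta x^T\Delta s\ge0$. For (11) this follows from $0\preceq R\preceq I$. Consequently $s\Delta x+x\Delta s=0$ implies $\Delta x=\Delta s=0$, and (9) has a unique solution.

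Put $d=\sqrt{x/s}$, $d_x=\Delta x/d$, $d_s=d\Delta s$ and $z=(d_x-d_s)/2$. Equation (9) says $d_x+d_s=2(u-w)$. Since $d_x^Td_s\ge0$, we have $\|z\|\le\|u-w\|\le u_{\min}/2$. The new pair is

$$x^+=d(u+z),\qquad s^+=(u-z)/d.$$

It is positive, and $0\le u-\sqrt{x^+s^+}\le z^2/u$. The last vector has norm at most $\|z\|^2/u_{\min}\le u_{\min}/4$, which proves (i).

Consecutive targets $a,a'$ in Track satisfy $\|a'-a\|\le a_{\min}/6$. A pair close to $a$ therefore has

$$\|\sqrt{xs}-a'\|\le\tfrac5{12}a_{\min}\le\tfrac12a'_{\min}.$$

Now (ii) follows from (i) by induction. □

All entries of $u^j$ and $u^{j+1}$ are at least $2^{-j-1}$, and $\|u^j-u^{j+1}\|\le2^{-j-1}\sqrt{k_j}$. Thus, in either problem, the number of steps from $u^{j+1}$ to $u^j$ is at most

$$\lceil6\sqrt{k_j}\rceil\le7\sqrt{k_j}. \tag{12}$$

### 3.3 The block step and complexity of the algorithm

The reduced problem ignores the sign constraints outside $K$. Orthogonality shows that they hold nevertheless.

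**Lemma 3.3** *At the start of the corrector steps, $(x,s)$ is feasible and close to $u^{J'}$.*

**Proof:** Write $u=u^{J'}$ and $\ell=2^{-J'}$. If the block step is skipped, then $u=v$ and there is nothing to prove. Otherwise $u_{\min}=\ell\le2^{-J}/(16k)$.

Let $(x,s)$ be the pair (10) at the end of line 2. It lies in $(v+L)\times(v+L^\perp)$. By Lemma 3.2, $x_K,s_K>0$ and $\|\sqrt{x_Ks_K}-u_K\|\le\ell/4$.

For $i\notin K$ we have $x_i=v_i+z_i$ and $s_i=v_i-z_i$, where $z=(Pr)_{\mathcal I\setminus K}$. From $(x-v)^T(s-v)=0$ and $x_K+s_K\ge2\sqrt{x_Ks_K}$ we obtain

$$\|z\|^2=(x_K-v_K)^T(s_K-v_K)\le\|\sqrt{x_Ks_K}-v_K\|^2\le(\ell/4+\ell\sqrt k)^2\le4k\ell^2.$$

Outside $K$ we have $u_i=v_i>2^{-J}>\|z\|$. Hence $(x,s)>0$, and

$$\|(\sqrt{xs}-u)_{\mathcal I\setminus K}\|\le2^J\|z\|^2\le\ell/4.$$

It follows that $\|\sqrt{xs}-u\|\le\ell/2$. Lemma 3.2(i) now applies to the step in line 3. □

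**Theorem 3.4** *Algorithm 3.1 returns a feasible pair close to $e$ after at most $37\,\Gamma(v)+1$ calls. In particular,*

$$\mathcal C(v)\le37\,\Gamma(v)+1,\qquad \mathcal H(v)\le37\,\Gamma(v)+6\sqrt n+2.$$

**Proof:** Correctness follows from Lemmas 3.2 and 3.3. The block step uses at most $2k$ calls. By (12), the levels $J\le j<J'$ use at most $7\sqrt k\,(J'-J)\le35k$ calls. The levels $j<J$ use at most $7\sum_{j<J}\sqrt{k_j}$ calls, and line 5 uses at most $12\|v-e\|+1$. Adding these gives the first bound.

For the second, append $\mathrm{Track}(e,e/2)$. It takes $\lceil6\sqrt n\rceil$ calls and ends with $x^Ts\le n/4$. □

The work done without calls is also moderate.

**Corollary 3.5** *Suppose that the starting pair has logarithmic proximity at most $\eta$, where $\eta\ge1$, and let $0<\varepsilon\le(x^0)^Ts^0/2$. A feasible pair of the original problem with gap at most $\varepsilon$ can be found with*

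$$O\Big(\eta^{2/3}+\sqrt n\log\frac{(x^0)^Ts^0}{\varepsilon}\Big)$$

*primal-dual Newton systems. The reduced steps take $O(\eta^3)$ additional arithmetic operations and square roots.*

**Proof:** Run Algorithm 3.1 and then track the targets $e/2,e/4,\dots$. The number of calls follows from Theorem 3.4 and Proposition 2.5(i). By (12) and (6), there are at most $7\sum_jk_j\le56\eta$ reduced steps. Each solves a system of order $k\le10\eta^{2/3}$, which takes $O(\eta^2)$ operations. □

For $\eta=O(n)$, all reduced steps together thus cost $O(n^3)$ operations, the order of one dense Gaussian elimination.

## 4 Optimality of the algorithm

We show that every call can be answered so that it gains no more than a bounded number of short steps and the removal of four coordinates. Throughout this section, $N=10^6$ and $\kappa=200$. We have not tried to optimize these constants.

### 4.1 Answering one call

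The first lemma produces an answer whose primal and dual parts both have large entries of each sign. These entries can be placed within any prescribed set of $N$ indices.

**Lemma 4.1** *Let $H$ be symmetric positive definite, let $r\ne0$, and let $W$ be a set of $N$ indices. There are nonzero vectors $\xi,\zeta$ and distinct indices $i_1,\dots,i_4\in W$ such that*

$$H\xi+\zeta=r,\qquad\xi^T\zeta=0,$$

$$\min\{\xi_{i_1},-\xi_{i_2}\}\ge\|\xi\|/\kappa,\qquad \min\{\zeta_{i_3},-\zeta_{i_4}\}\ge\|\zeta\|/\kappa.$$

**Proof:** Multiplying $H$ or $r$ by a positive scalar only rescales $\xi$ and $\zeta$. By continuity, we may therefore assume that $B=(I+H)^{-1}$ satisfies $\sum_{i\in W}B_{ii}=N/2$. We may also assume that $a=Br$ is a unit vector. Note that $0\prec B\prec I$ and $HB=I-B$. For every $z$, the vectors

$$\xi=a+Bz,\qquad\zeta=a-(I-B)z$$

satisfy $H\xi+\zeta=r$, and

$$\xi^T\zeta=f(z):=1+a^T(2B-I)z-z^TB(I-B)z.$$

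Expand $a$ in an orthonormal eigenbasis of $B$. Let $g$ be the unit vector obtained by reversing the signs of the components with eigenvalue less than $\frac12$. For an eigenvalue $\lambda$, put $\beta=|2\lambda-1|\le1$. Then $f(-4g)$ is a convex combination of the numbers $1-4\beta-4(1-\beta^2)$, so $f(-4g)\le-3$. For any $z_0$ of norm $\frac12$, the bound $\|B(I-B)\|\le\frac14$ gives

$$f(z_0)\ge1-\tfrac12-\tfrac1{16}>0,\qquad f(z_0-4g)\le-3+\tfrac12+1<0. \tag{13}$$

We next choose the indices. At least $N/3$ indices of $W$ have $B_{ii}\ge\frac14$, and at least $N/3$ have $B_{ii}\le\frac34$. Choose $i_1,i_2$ of the first kind and $i_3,i_4$ of the second, distinct and one at a time. At each new index, require the following vectors to have entries of absolute value at most $1/\kappa$:

- the vectors $a$, $Bg$ and $(I-B)g$;
- the columns of $B$ at the indices already chosen.

These are at most six vectors of norm at most $1$. They and the earlier choices exclude at most $6\kappa^2+3<N/3$ indices, so the choice is possible.

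Put $z_0=\frac14(e_{i_1}-e_{i_2}-e_{i_3}+e_{i_4})$. By (13), there is $\theta\in[0,4]$ such that $z=z_0-\theta g$ satisfies $f(z)=0$. For this $z$ we have $\|\xi\|,\|\zeta\|\le6$. Each of $\xi_{i_1},-\xi_{i_2},\zeta_{i_3},-\zeta_{i_4}$ is at least

$$\frac14\Big(\frac14-\frac3\kappa\Big)-\frac1\kappa-\frac4\kappa>\frac6\kappa.\qquad\square$$

The next lemma shows that such an answer leaves an arbitrary subspace on the remaining coordinates undetermined.

**Lemma 4.2** *Let $\xi,\zeta\in\mathbb R^C$ be orthogonal. Let $i_1,\dots,i_4\in C$ be distinct, with $\xi_{i_1}\ne0$ and $\zeta_{i_3}\ne0$, and put $C'=C\setminus\{i_1,\dots,i_4\}$. For a subspace $V'\subseteq\mathbb R^{C'}$, let $V$ consist of all $h\in\mathbb R^C$ such that, for some $\theta$,*

$$\zeta^Th=0,\qquad h_i=\theta\xi_i\ \ (i=i_1,i_2),\qquad h':=(h-\theta\xi)_{C'}\in V'. \tag{14}$$

*Then $V^\perp$ consists of all $g$ such that, for some $\sigma$,*

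$$\xi^Tg=0,\qquad g_i=\sigma\zeta_i\ \ (i=i_3,i_4),\qquad g':=(g-\sigma\zeta)_{C'}\in (V')^\perp. \tag{15}$$

*Moreover, $\xi\in V$, $\zeta\in V^\perp$, and $V=E(\mathbb R^2\times V')$ for an injective linear map $E$ that does not depend on $V'$.*

**Proof:** In (14), the quantities $\theta$, $h_{i_4}$ and $h'\in V'$ can be prescribed freely, and $\zeta^Th=0$ then determines $h_{i_3}$. This defines $E$, which is injective because $\xi_{i_1}\ne0$. Thus $\dim V=\dim V'+2$. Similarly, (15) defines a space of dimension $\dim(V')^\perp+2$. The two dimensions add up to $|C|$.

For $h$ in (14) and $g$ in (15),

$$h^Tg=(h-\theta\xi)^T(g-\sigma\zeta)=(h')^Tg'=0.$$

Hence the spaces are orthogonal complements. Finally, $\xi$ satisfies (14) with $\theta=1$, and $\zeta$ satisfies (15) with $\sigma=1$. □

### 4.2 The lower bound

We now apply the two lemmas repeatedly, always taking $W$ to index the smallest remaining products.

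**Lemma 4.3** *Let $4M+N\le n/2$. Suppose that a method makes at most $M$ calls and returns a feasible pair for every $L$ of dimension $\lfloor n/2\rfloor$. Then there are such an $L$, sets $\mathcal I=C_0\supset\dots\supset C_M$ with $|C_t|=n-4t$, and positive vectors $v^{(t)}\in\mathbb R^{C_t}$ with $v^{(0)}=v$, having the following properties. Here $\omega_t$ is the $N$-th smallest entry of $v^{(t)}$.*

*(i) For $t<M$, we have $v_i^{(t)}\le\omega_t$ on $C_t\setminus C_{t+1}$, and*

$$v^{(t+1)}\ge v^{(t)}_{C_{t+1}},\qquad\|v^{(t+1)}-v^{(t)}_{C_{t+1}}\|\le\kappa\omega_t.$$

*(ii) The output $(x,s)$ satisfies $|x_is_i-v_i^2|\le(v_i^{(M)})^2-v_i^2$ for all $i\in C_M$.*

**Proof:** We may assume that exactly $M$ calls are made. We construct positive vectors $x^{(t)},s^{(t)}\in\mathbb R^{C_t}$, beginning with $x^{(0)}=s^{(0)}=v$, and put $v^{(t)}=\sqrt{x^{(t)}s^{(t)}}$. These vectors serve as bounds and are not iterates of the method.

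After $t$ calls we will have $L=E_t(\mathbb R^{2t}\times L_t)$, where $E_t$ is a fixed injective linear map and $L_t\subseteq\mathbb R^{C_t}$ is an undetermined subspace. The first $t$ answers will be the same for all $L_t$. Initially $L_0=L$.

*Construction.* The next call asks for the minimizer of a strictly convex quadratic over $L$. Minimizing first over $\mathbb R^{2t}$ leaves a strictly convex quadratic $\frac12h^TH_th-r_t^Th$, up to a constant, to be minimized over $L_t$. The original answer is an affine function of this minimizer. Neither that function nor $(H_t,r_t)$ depends on $L_t$. If $r_t=0$, the answer is already independent of $L_t$, and we continue the construction with any nonzero vector in place of $r_t$.

Let $D=\mathrm{diag}(\sqrt{x^{(t)}/s^{(t)}})$, and let $W$ index the $N$ smallest entries of $v^{(t)}$. Apply Lemma 4.1 to $(DH_tD,Dr_t)$ to obtain $\bar\xi,\bar\zeta$ and four indices. The vectors $\xi=D\bar\xi$ and $\zeta=D^{-1}\bar\zeta$ are orthogonal and satisfy $H_t\xi+\zeta=r_t$.

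Remove the four indices to obtain $C_{t+1}$. Require $L_t$ to arise from a subspace $L_{t+1}\subseteq\mathbb R^{C_{t+1}}$ by (14). Lemma 4.2 gives $\xi\in L_t$ and $\zeta\in L_t^\perp$. Thus the minimizer is $\xi$ for every $L_{t+1}$, and the required form of $L$ is preserved. On $C_{t+1}$, define

$$x^{(t+1)}=x^{(t)}+\kappa\omega_t\frac{|\xi|}{\|\bar\xi\|},\qquad s^{(t+1)}=s^{(t)}+\kappa\omega_t\frac{|\zeta|}{\|\bar\zeta\|}.$$

On this set, $v^{(t+1)}=\sqrt{(v^{(t)}+\alpha)(v^{(t)}+\beta)}$, where $\alpha,\beta\ge0$ have norm at most $\kappa\omega_t$. The arithmetic-geometric mean inequality and the choice of $W$ give (i).

*The output.* Let $L_M$ range over all subspaces of dimension $\lfloor n/2\rfloor-2M$. This dimension lies strictly between $0$ and $|C_M|$. The output $(x,s)$ is the same for all these choices and is feasible for each of them.

Starting from $h^{(0)}=x-v$, apply the map $h\mapsto h'$ of (14) repeatedly to obtain $h^{(t)}\in L_t$. These maps do not depend on $L_M$. Therefore $h^{(M)}$ belongs to every admissible $L_M$, so $h^{(M)}=0$.

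We claim that $x^{(t)}+h^{(t)}\ge0$ for all $t$. For $t=0$ this says $x\ge0$. If it holds at stage $t$, its entries $i_1,i_2$ give

$$v^{(t)}_i+\theta\bar\xi_i\ge0\qquad(i=i_1,i_2).$$

The two entries of $\bar\xi$ have opposite signs, so Lemma 4.1 implies $|\theta|\le\kappa\omega_t/\|\bar\xi\|$. Consequently,

$$|h^{(t+1)}-h^{(t)}|\le x^{(t+1)}-x^{(t)}\qquad\text{on }C_{t+1}. \tag{16}$$

This proves the claim at stage $t+1$. Summing (16) yields $|x_i-v_i|\le x_i^{(M)}-v_i$ on $C_M$. The same argument with (15) yields $|s_i-v_i|\le s_i^{(M)}-v_i$.

Fix $i\in C_M$, and write $x_i^{(M)}=(1+a)v_i$ and $s_i^{(M)}=(1+a')v_i$. Since $x_i,s_i\ge0$,

$$(1-a-a')v_i^2\le x_is_i\le(1+a)(1+a')v_i^2=(v_i^{(M)})^2.$$

This implies (ii). □

We are ready for the main result.

**Theorem 4.4** *In the deterministic model of Definition 2.1, for all $n\ge2$ and all $v>0$ with $\|v\|^2=n$,*

$$1+\mathcal C(v)=\Theta(1+\Gamma(v)),\qquad \mathcal H(v)=\Theta(\sqrt n+\Gamma(v)).$$

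**Proof:** The upper bounds are Theorem 3.4. Without calls, the only pair that is feasible for all $L$ of dimension $\lfloor n/2\rfloor$ is $(v,v)$. Hence $\mathcal H(v)\ge1$.

Suppose that a method performs one of the two tasks with $M$ calls. We must prove $\Gamma(v)=O(M+1)$, and for halving also $\sqrt n=O(M+1)$. If $4M+N>n/2$, both follow from (5). Otherwise apply Lemma 4.3, and put $\Lambda_t=\kappa\sum_{p<t}\omega_p$. Part (i) of that lemma gives

$$\|v^{(t)}-v_{C_t}\|\le\Lambda_t,\qquad\|v_{\mathcal I\setminus C_t}\|\le\Lambda_t. \tag{17}$$

*Step 1: what success requires.* If the gap is halved, then Lemma 4.3(ii) and (17) give

$$\frac n2\ge2\|v_{C_M}\|^2-\|v^{(M)}\|^2\ge2(n-\Lambda_M^2)-(\sqrt n+\Lambda_M)^2.$$

It follows that

$$\Lambda_M\ge\sqrt n/6. \tag{18}$$

Suppose instead that the output is centered. For $i\in C_M$, put $w_i=\sqrt{x_is_i}$ and $\rho_i=v_i^{(M)}-v_i$. Lemma 4.3(ii) gives $w_i-v_i\le\rho_i$. We also have $v_i-w_i\le3\rho_i$. This is clear if $\rho_i\ge v_i$ or $w_i\ge v_i$, and otherwise

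$$v_i(v_i-w_i)\le v_i^2-w_i^2\le\rho_i(2v_i+\rho_i)\le3\rho_iv_i.$$

Treating $C_M$ and its complement separately, we obtain from (17)

$$\|v-e\|\le\tfrac14+4\Lambda_M+2\sqrt M. \tag{19}$$

Furthermore, $w_i\ge\frac34$, so

$$\rho_i\ge\tfrac14\qquad\text{for all }i\in C_M\text{ with }v_i\le\tfrac12. \tag{20}$$

*Step 2: the Euclidean term.* At least $n/2$ entries of $v^{(t)}$ are at least $\omega_t$. By (17), $\omega_t\le\sqrt{2/n}\,(\sqrt n+\Lambda_t)$, which is less than $3$ as long as $\Lambda_t\le\sqrt n$. Therefore

$$\min\{\Lambda_M,\sqrt n\}\le3\kappa M.$$

For halving, (18) now gives $\sqrt n\le18\kappa M$, and (5) gives $\|v-e\|=O(M)$. For centering, (5) allows us to replace $\Lambda_M$ by $\min\{\Lambda_M,\sqrt n\}$ in (19). Thus $\|v-e\|=O(M+1)$ in both cases.

*Step 3: the small entries.* Let $J\ge1$ be the first index with $k_J\le2(4M+N)$. For $1\le j<J$, let $t_j$ be the first $t\le M$ with $\omega_t\ge2^{1-j}$, or $M$ if there is none. We claim that

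$$\Lambda_{t_j}\ge2^{-j}\sqrt{k_j}/3. \tag{21}$$

Suppose first that $\omega_{t_j}\ge2^{1-j}$. Of the $k_j$ indices with $v_i\le2^{-j}$, at most $4M$ have been removed by stage $t_j$, and fewer than $N$ are still below $\omega_{t_j}$. At least $k_j/2$ of them have therefore increased by $2^{-j}$ or more, and (17) gives (21).

In the other case $t_j=M$. For halving, (21) follows from (18). For centering, (17) and (20) give $\Lambda_M\ge\frac14\sqrt{k_j/2}\ge\sqrt{k_j}/6$, which also implies (21).

Every $p<t_j$ satisfies $2^j\omega_p<2$. Multiply (21) by $3\cdot2^j$, add over $j<J$, and sum the resulting geometric series:

$$\sum_{j<J}\sqrt{k_j}\le3\kappa\sum_{p<M}\ \sum_{j\ge1:\ 2^j\omega_p<2}2^j\omega_p\le12\kappa M.$$

Together with $k_J\le2(4M+N)$ and Step 2, this proves $\Gamma(v)=O(M+1)$. □

### 4.3 The cost of large neighborhoods

Theorem 4.4, Proposition 2.5 and Lemmas 2.3 and 2.4 give the answer to our question.

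**Theorem 4.5** *The following statements hold in the deterministic model of Definition 2.1.*

*(i) For the logarithmic kernel and $\eta\ge1$,*

$$1+\mathcal C(\mathcal N(\psi_0,\eta))=\Theta(\min\{n,\eta^{2/3}\}),\qquad \mathcal H(\mathcal N(\psi_0,\eta))=\Theta(\sqrt n+\min\{n,\eta^{2/3}\}).$$

*In particular, the halving cost is $\Theta(n^{2/3})$ when $\eta=\Theta(n)$.*

*(ii) For the neighborhood of [15] with $\tau\ge2$, $\ \mathcal H(\mathcal N_\tau)=\Theta(\min\{n,\tau\sqrt n\})$.*

*(iii) For $0<q\le1$, $\ \mathcal H(\mathcal N(\psi_q,n))=\Theta(\min\{n^{2/3},\sqrt{n/q}\})$.*

*(iv) For every fixed kernel in the sense of Definition 2.2,*

$$\mathcal H(\mathcal N(\psi,n))=\Theta(\sqrt n+Z_\psi(n)),$$

*with constants depending on $\psi$. This cost is $O(\sqrt n)$ if and only if (8) holds.*

**Remark 4.6** *The kernel $\psi(t)=\psi_0(t)+(\log t)^2$ narrowly fails the test (8). It has $\delta_j=\Theta(j)$, $\phi_J=\Theta(J^2)$ and $S_J=\Theta(\log(J+1))$. Its large neighborhood therefore has halving cost $\Theta(\sqrt{n\log n})$.*

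## 5 Conclusions

For deterministic methods that access the constraints only through Newton systems, the function $\Gamma$ gives the worst-case cost of every starting vector $v$, up to constants. This confirms the judgment of [15] that the logarithmic neighborhood is too large. It contains points from which halving the gap requires order $n^{2/3}$ systems, against order $\sqrt n$ in the self-regular neighborhood of fixed width. The loss is smaller than the classical bound $O(n)$ suggests, and any fixed degree $q>0$ removes it.

The lower bound concerns worst-case starting points, and its instance depends on the method. It does not assert that an algorithm started on the central path visits these points. It also does not cover randomized methods or methods that inspect the entries of $A$.

Two questions remain open. One is whether a kernel-induced direction with a line search attains $O(\eta^{2/3})$ without a block step. The other is whether a similar bound holds for minimizing the primal barrier when no dual feasible point is given.
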